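\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Three Thresholds for the Gaussian Approximation\\ of Electric Scooter Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the e-scooter model of Pender, Tao and Wikum, \textbf{swappers} select batteries through a weighted choice model, and a central limit theorem for fixed weights determines how many swappers to hire. Efficient operation calls for a heavy weight on dead batteries, so we ask how heavy this weight can be. In a fleet of $N$ scooters, we give the lowest battery bucket weight $\kappa_N$ and keep the other weights fixed. In the worst case over initial states and staffing levels of order $N$, we prove that the Gaussian approximation holds uniformly on a finite time interval if and only if $\kappa_N=o(N^{1/2})$, in the time-integrated norm if and only if $\kappa_N=o(N^{3/4})$, and in steady state if and only if $\kappa_N=o(N)$. Necessity of the second condition requires an assumption on battery usage, which both usage matrices of the original paper satisfy. It comes from an example whose non-Gaussian limit we compute in terms of consecutive zeros of Airy functions. Finally, when $\kappa_N\to\infty$, we show that Gaussian staffing is within $o(\sqrt N)$ swappers of a lower bound for all selection rules exactly when $\kappa_N/\sqrt N\to\infty$.
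\end{abstract}

\section{Introduction}

No rider wants to walk up to a dead scooter, and no operator wants to pay for replacing a battery that is still half full. An electric scooter (e-scooter) company therefore has to decide how many swappers to employ and how strongly to steer them toward dead batteries.

Pender, Tao and Wikum \cite{PTW} address the first decision. They sort $N$ scooters into buckets of battery life, prove mean field and functional central limit theorems for the proportions in these buckets, and invert the Gaussian approximation to obtain a staffing level. Their proofs need a Lipschitz drift, so their swappers cannot simply serve dead scooters first. Every bucket receives a positive weight, and they suggest choosing the weights so that charged scooters are rarely picked.

Those theorems hold the weights fixed as $N$ grows, and so do not say how lopsided the weights may be in a fleet of a given size. This matters for staffing. We will see that a weight ratio $\kappa$ wastes on the order of $N/\kappa$ swappers, whereas the central limit theorem supplies a correction of order $\sqrt N$. In this paper we let the weight of the lowest bucket grow and find exactly how far the central limit theorem extends. The answer is $N^{1/2}$, $N^{3/4}$ or $N$, depending on what one wants to approximate.

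\subsection{Main Contributions of Paper}

We study the instantaneous usage model (Model 1) of \cite{PTW}. Unless we say otherwise, only the weight $\kappa_N$ of the lowest bucket varies.
\begin{itemize}
\item We construct examples in which the Gaussian approximation fails uniformly in time once $\kappa_N$ has order $N^{1/2}$, and in steady state once it has order $N$. Under condition \eqref{G} on battery usage, a third example fails for time averages at order $N^{3/4}$. We compute its limit, and show that no sequence of Gaussian processes approximates it.
\item We prove that each approximation is valid below its threshold, with no logarithmic gap. For the distribution at a single time, uniformly in that time, we also prove that $o(N^{1/2})$ suffices when all of the weights vary.
\item For a fixed service target and $\kappa_N\to\infty$, we show that the staffing equation of \cite{PTW} matches a lower bound for all selection rules, up to $o(\sqrt N)$ swappers, if and only if $\kappa_N/\sqrt N\to\infty$.
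\end{itemize}

\subsection{Organization of Paper}

Section \ref{Model} reviews related work and sets up the model. Section \ref{CLT} states the three thresholds and proves sufficiency. Section \ref{Examples} gives the examples that prove necessity. Section \ref{Staffing} treats staffing, and Section \ref{Conclusion} concludes. The supporting estimates are proved in the Appendix (Section \ref{Appendix}).

\subsection{Preliminaries of Weak Convergence}

Vectors are rows indexed by $0,\dots,K-1$. We write $e_k$ for the unit vectors, $\Delta$ for the probability simplex, $|\cdot|$ for the $\ell^1$ norm, and $\|v\|_T=\sup_{t\le T}|v(t)|$. Our Gaussian approximations depend on $N$, so we compare laws through the bounded Lipschitz distance
\[
\sup\big\{|\E F(X)-\E F(X')| : F \text{ measurable, $1$-Lipschitz},\ |F|\le1\big\}.
\]
We denote it by $d$ for random vectors, by $d_\infty$ for paths with the norm $\|\cdot\|_T$, and by $d_1$ for paths with the norm $\int_0^T|v(t)|\,dt$.

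We use the martingale central limit theorem \cite[Theorem 7.1.4]{EK} in the following form. Consider square integrable martingales that start at zero, have jumps bounded by constants tending to zero, and have continuous predictable brackets. If the brackets converge in probability at each time to a continuous deterministic function, then the martingales converge weakly to the continuous Gaussian martingale with that bracket. By the Skorokhod representation theorem, we may then assume almost sure convergence in $\|\cdot\|_T$.

\section{Stochastic Model}\label{Model}

For fixed weights, the limit theorems of \cite{PTW} belong to the theory of density dependent Markov chains \cite[Chapter 11]{EK}. Discontinuous drifts still admit laws of large numbers \cite{GG}, but the fluctuations need not be Gaussian. Mandelbaum and Massey \cite{MM} showed that a time-varying queue with a hard boundary can have non-Gaussian and discontinuous diffusion limits. The closest work on the passage from a smooth rule to a hard one is by Bhamidi, Budhiraja and Dewaskar \cite{BBD}. They study the supermarket model near equilibrium, and find that its diffusion limit stops being linear when the number of choices reaches order $\sqrt N$. We know of no earlier central limit theorem for the scooter model with growing weights. Our $N^{3/4}$ threshold comes from trajectories away from equilibrium.

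The geometry behind that threshold is known in dynamical systems as a regularized visible fold. For deterministic planar systems, Kristiansen \cite{Kr} identified the width of the window in which the passage through such a fold is nonlinear. In our notation it is $\kappa^{-2/3}$. The use of Riccati and Airy equations at folds is classical \cite{KS}, and noise near folds and grazing orbits is studied in \cite{BG,SHK}. We add the limit law for the Markov chain, and an estimate showing that no other trajectory gives a smaller threshold for time averages.

\subsection{Modeling Assumptions}

\paragraph{Battery Usage:} There are $K\ge2$ buckets, and scooters in bucket $0$ are dead. A scooter in bucket $k\ge1$ moves to bucket $j<k$ at rate $q_{kj}=\mu p_{kj}$, where $\sum_{j\le k}p_{kj}=1$ and $p_{kk}<1$. Let $Q$ be the generator of this chain, for which $0$ is absorbing. Let $r_k=Q_{k0}$, so that $r_0=0$. Let $m_k$ be the mean time to reach $0$ from $k$, and put $m=m_{K-1}$.

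\paragraph{Swapper Arrival:} With $N^*$ swappers, swaps form a Poisson process of rate $\lambda N^*=cN$. A swap picks a scooter with probability proportional to the weight of its bucket, and moves it to bucket $K-1$. The weights are
\[
g_0=\kappa=\kappa_N\ \ge\ g_1\ \ge\ \dots\ \ge\ g_{K-1}=1 .
\]

We fix $\lambda$, $\mu$, $Q$ and $g_1,\dots,g_{K-1}$. A sequence of systems is \emph{admissible} if its initial states are deterministic and $c=\lambda N^*/N$ stays in a compact interval $I\subset(0,\infty)$. The letters $C$ and $\delta$ denote positive constants that may depend on the fixed data, $I$ and $T$, but not on $N$ or $\kappa$. We write $\asymp$ for equality up to such constants.

\paragraph{Remark:} This is the case $K_U=1$ of \cite{PTW}, which is the one simulated there. It also covers a rule that gives a common weight $\kappa$ to all buckets below a threshold, provided that these include the unrideable ones. Merging those buckets into one produces a chain of the above form.

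\medskip
One of our examples needs the condition
\begin{equation}\label{G}
\sum_{j<k}q_{kj}(r_j-r_k)+r_{K-1}r_k>0\qquad\text{for some }k\ge1. \tag{G}
\end{equation}
It holds whenever $r_{K-1}=\min_{k\ge1}r_k$ and some bucket reachable from $K-1$ has a larger rate. Indeed, some transition $k\to j$ then has $r_{K-1}=r_k<r_j$, and for this $k$ the left side equals $\sum_{1\le i<k}q_{ki}(r_i-r_k)>0$. In particular, \eqref{G} holds for the matrix estimated from JUMP data in \cite{PTW} and for the matrix $p_{kj}=1/(k+1)$ simulated there.

\subsection{Markov Jump Process}

Define the linear maps
\[
S(v)=\sum_{k\ge0}g_kv_k,\qquad s(v)=\sum_{k\ge1}g_kv_k,\qquad \nu(v)=\sum_{k\ge1}g_kv_k(e_0-e_k).
\]
For $y\in\Delta$ we have $1\le S(y)\le\kappa$, and a swap picks bucket $k$ with probability $\pi_k(y)=g_ky_k/S(y)$. The empirical process $Y=Y^N$ satisfies
\[
Y(t)=Y(0)+\int_0^tf(Y)\,du+M(t),
\]
where $M$ is a martingale, $\sqrt N M$ has bracket $\int_0^t\cB(Y)\,du$, and
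\begin{align}
f(y)&=yQ+c\big(e_{K-1}-\pi(y)\big)=yQ+c(e_{K-1}-e_0)+\frac{c\,\nu(y)}{S(y)},\label{drift}\\
\cB(y)&=\sum_{j<k}q_{kj}y_k(e_j-e_k)^\top(e_j-e_k)+c\sum_k\pi_k(y)(e_{K-1}-e_k)^\top(e_{K-1}-e_k).\nonumber
\end{align}
Both $f$ and $\cB$ are bounded uniformly in the weights. The Jacobian of $f$ is $A(y)=Q+J(y)$, where $J(y)$ is the Markov generator with rows
\begin{equation}\label{J}
e_kJ(y)=\frac{cg_k}{S(y)}\big(\pi(y)-e_k\big).
\end{equation}
Direct substitution gives, for $y,z\in\Delta$, the exact identity
\begin{equation}\label{exact}
f(z)-f(y)=(z-y)\big(Q+\beta J(y)\big),\qquad \beta=\frac{S(y)}{S(z)}\in(0,S(y)].
\end{equation}

\subsection{Gaussian Approximation}

Let $y=y^N$ solve $\dot y=f(y)$ with $y(0)=Y(0)$, and put $D^N=\sqrt N(Y-y)$. The approximation of \cite[Theorem 5.1]{PTW}, evaluated at the parameters of the $N$th system, is the Ornstein--Uhlenbeck process
\[
G^N(t)=\int_0^tG^N(u)A(y(u))\,du+\widehat M(t).
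\]
Here $\widehat M$ is a continuous Gaussian martingale with bracket $\int_0^t\cB(y)\,du$.

By Lemma \ref{contract}, $f$ has a unique zero $\bar y\in\Delta$, and
\[
\bar\Sigma=\int_0^\infty e^{tA(\bar y)^\top}\cB(\bar y)\,e^{tA(\bar y)}\,dt
\]
is bounded uniformly in $\kappa$. The chain has a unique stationary law, because the fully charged state is reachable from every state. Let $\bar Y$ have this law, put $\bar D^N=\sqrt N(\bar Y-\bar y)$, and let $\bar G^N$ be centered Gaussian with covariance $\bar\Sigma$.

Finally, multiply $f(\bar y)=0$ by the column vector $(m_k)$. Since $m_0=0$ and $\sum_jQ_{kj}m_j=-1$ for $k\ge1$, we obtain
\begin{equation}\label{balance}
cm=1-\bar y_0+w,\qquad w=\frac{c}{S(\bar y)}\sum_{k\ge1}g_k\bar y_km_k\asymp\frac{1-\bar y_0}{S(\bar y)} .
\end{equation}
The term $w$ is the rate at which unused battery life is discarded. As $S(\bar y)\ge\kappa\bar y_0$, we have $w\bar y_0\le C/\kappa$. Hence
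\begin{equation}\label{ybar}
0\le\bar y_0-(1-cm)^+=\min(w,\bar y_0)\le C/\sqrt\kappa .
\end{equation}

\section{Central Limit Theorem with Growing Weights}\label{CLT}

In this section we state the exact range of weights for each form of the Gaussian approximation.

\begin{theorem}[Three Thresholds]\label{main}
Fix $T>0$ and a sequence $\kappa_N\ge g_1$.
\begin{enumerate}
\item[(a)] $d_\infty(D^N,G^N)\to0$ for every admissible sequence if and only if $\kappa_N=o(N^{1/2})$.
\item[(b)] $d_1(D^N,G^N)\to0$ for every admissible sequence if $\kappa_N=o(N^{3/4})$. Under \eqref{G}, this condition is also necessary.
\item[(c)] $d(\bar D^N,\bar G^N)\to0$ for every admissible sequence if and only if $\kappa_N=o(N)$. Along admissible sequences with $\bar y_0$ bounded away from zero, the convergence holds for any $\kappa_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Proposition \ref{negative} and Theorem \ref{airy}, applied along a subsequence. For sufficiency, we consider two settings. In the \emph{transient} setting, $y(0)=Y(0)$ is deterministic. In the \emph{stationary} setting, $Y$ is stationary and $y\equiv\bar y$. For a path $\chi$, let $\cL\chi$ be the solution of $v(t)=\chi(t)+\int_0^tvA(y)\,du$. Put
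\begin{equation}\label{ZLW}
Z=Y-y,\qquad L=\cL(Z(0)+M),\qquad W=Z-L,
\end{equation}
and let $\mathcal E=\E\int_0^T|\cB(Y)-\cB(y)|\,dt$. The Appendix establishes the following four results.
\begin{itemize}
\item[1).] (Lemma \ref{linear}) $\|\cL\chi\|_T\le C\|\chi\|_T$.
\item[2).] (Lemma \ref{transient}) In the transient setting,
\begin{equation}\label{tr}
\E\|W\|_T\le\frac{C\kappa}N,\qquad \E\int_0^T|W|\,dt\le\frac{C\kappa^{2/3}}N,\qquad \mathcal E\le C\sqrt{\frac\kappa N}.
\end{equation}
\item[3).] (Lemma \ref{contract}) There is $\varrho<1$, independent of $N$, $\kappa$ and $T$, such that $|ve^{2A(\bar y)}|\le\varrho|v|$ whenever $\sum_kv_k=0$.
\item[4).] (Lemma \ref{stationary}) In the stationary setting, with $\Gamma=\min(\sqrt\kappa,1/\bar y_0)$,
\begin{equation}\label{st}
\E|Z(0)|^2\le\frac CN,\qquad \E|W(T)|\le\frac{C\Gamma}N,\qquad \mathcal E\le\frac{C\Gamma}{\sqrt N}.
\end{equation}
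\end{itemize}
Each of our sufficient conditions gives $\mathcal E\to0$. The functions $\int_0^t\cB(y)\,du$ are uniformly Lipschitz, so every subsequence has a further subsequence along which they converge uniformly. Along it, $\sqrt NM$ and $\widehat M$ have the same continuous weak limit. They can therefore be coupled so that $\|\sqrt NM-\widehat M\|_T\to0$. By 1),
\begin{equation}\label{lin}
d_\infty\big(\cL(\sqrt NM),\cL\widehat M\big)\to0 .
\end{equation}
In the transient setting, $D^N=\cL(\sqrt NM)+\sqrt NW$ and $G^N=\cL\widehat M$. Thus (a) and (b) follow from \eqref{tr}.

For (c), take $T=2j$ with $j$ an integer. In distribution,
\begin{align*}
\bar D^N&=\sqrt NZ(0)e^{TA(\bar y)}+\cL(\sqrt NM)(T)+\sqrt NW(T),\\
\bar G^N&=G'e^{TA(\bar y)}+\cL\widehat M(T),
\end{align*}
where $G'$ is a copy of $\bar G^N$ independent of $\widehat M$. By 3) and 4), the first term on each line has expected norm at most $C\varrho^j$, with $C$ independent of $j$. Hence \eqref{st} and \eqref{lin} give $\limsup_Nd(\bar D^N,\bar G^N)\le C\varrho^j$. Now let $j\to\infty$.
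\end{proof}

Our example for part (a) fails already for the distribution at a single time $t_N$. The next result shows that no other pattern of weights makes such a failure occur sooner.

\begin{proposition}[Arbitrary Weights]\label{general}
Allow all of the weights to depend on $N$, subject only to $1\le g_k\le\kappa_N$. If $\kappa_N=o(N^{1/2})$, then $\sup_{t\le T}d(D^N(t),G^N(t))\to0$ for every admissible sequence.
\end{proposition}

\begin{proof}
See the Appendix (Section \ref{Appendix}).
\end{proof}

\section{Examples Where the Central Limit Theorem Fails}\label{Examples}

\subsection{Negative Numbers of Dead Scooters}

In our first two examples, the Gaussian law gives a probability bounded away from zero to a negative number of dead scooters.

\begin{proposition}\label{negative}
\begin{enumerate}
\item[(i)] Suppose that $\liminf\kappa_N/\sqrt N>0$ and $c\to c_\infty>r_{K-1}$. If $\zeta>0$ is small enough and $Y^N(0)\to\zeta e_0+(1-\zeta)e_{K-1}$, then there are times $t_N\le T$ with $\liminf d(D^N(t_N),G^N(t_N))>0$.
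\item[(ii)] Suppose that $\liminf\kappa_N/N>0$ and $N^*=\lfloor N/(\lambda m)\rfloor$. Then $\liminf d(\bar D^N,\bar G^N)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first bound the Gaussian variance from below. Suppose that
\begin{equation}\label{floor}
t\ge\delta,\qquad S(y(u))\ge2g_1\ \text{ on }[0,t],\qquad \int_0^t\frac{\kappa}{S(y(u))^2}\,du\le C .
\end{equation}
Let $P(u,t)$ be the transition matrix for the generator $A(y(\cdot))$, so that $G^N(t)=\int_0^td\widehat M(u)P(u,t)$. Keep only the swaps of dead scooters in $\cB$. Since $\pi_0=1-s/S\ge1/2$,
\begin{equation}\label{var}
\operatorname{Var}G^N_0(t)\ge\frac c2\int_0^t\big(P_{00}(u,t)-P_{K-1,0}(u,t)\big)^2du .
\end{equation}
The exit rate from $0$ is $c\kappa s/S^2$, so $P_{00}(u,t)\ge\delta$. The exit rate from $K-1$ is at most $\mu+c$, so $P_{K-1,0}(u,t)\le C(t-u)$. The variance is therefore bounded away from zero.

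Suppose also that $y_0(t)\le R/\sqrt N$ for a constant $R$. Then $F(v)=\min\{1,(-v_0-R)^+\}$ vanishes at $D^N(t)$, because $Y_0\ge0$. On the other hand, $\E F(G^N(t))$ is bounded away from zero. It remains to check these hypotheses.

(i) Put $\alpha=(c_\infty-r_{K-1})/3$. Choose $R$ so large that, for large $N$, the inequality $y_0\ge R/\sqrt N$ implies $S\ge2g_1$ and $cs/S\le\alpha$. Since $f$ is bounded, for small $\zeta$ and large $N$ we have $2\zeta/\alpha\le T$ and $(yQ)_0-c\le-2\alpha$ on $[0,2\zeta/\alpha]$. By \eqref{drift}, $-C\le\dot y_0\le-\alpha$ until $y_0$ reaches $R/\sqrt N$. This happens at a time $t_N\le2\zeta/\alpha$ that is bounded away from zero. Moreover,
\[
\int_0^{t_N}\frac\kappa{S^2}\,du\le\int_0^{t_N}\frac{du}{\kappa y_0^2}\le\frac{\sqrt N}{\alpha\kappa R}\le C .
\]

(ii) Here $0\le1-cm\le C/N$, so \eqref{ybar} gives $\bar y_0\le C/\sqrt N$. By \eqref{balance},
\[
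S(\bar y)\ge\kappa\bar y_0\ge\kappa w\ge\delta\kappa/S(\bar y).
\]
Thus \eqref{floor} holds with $y\equiv\bar y$ and $t=1$. Since $\bar\Sigma_{00}$ is at least the corresponding variance at time $1$, a function $F$ of the above form separates $\bar D^N$ from $\bar G^N$.
\end{proof}

\subsection{A Backlog That Just Touches Zero}

In example (i) the swappers clear the backlog of dead scooters, and the error is confined to a short time window. We now let the backlog touch zero and immediately build up again. The error then persists.

By \eqref{G}, there is $y^*\in\Delta$ with $y^*_0=0$ and all other entries positive such that
\[
b:=(y^*Q^2)_0+c_*r_{K-1}>0,\qquad\text{where }c_*:=(y^*Q)_0>0 .
\]
Indeed, $b$ is the average of the left side of \eqref{G} under $y^*$. For the example simulated in \cite{PTW}, with $K=5$, $\mu=1$ and $p_{kj}=1/(k+1)$, we may take $y^*=(0,\frac14,\frac14,\frac14,\frac14)$. This gives $c_*=77/240$ and $b=103/14400$.

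Let $\hat y$ be the trajectory through $y^*$ when every swap goes to a dead scooter:
\[
\hat y'=\hat yQ+c_*(e_{K-1}-e_0),\qquad \hat y(t_*)=y^* .
\]
Then $\hat y_0(t)=\frac b2(t-t_*)^2+O(|t-t_*|^3)$. Take $T=2t_*$, with $t_*>0$ so small that
\[
\hat y(t)\in\Delta\ \text{ and }\ \hat y_0(t)\ge\tfrac b4(t-t_*)^2\ \text{ on }[0,T],\qquad \hat y_0(0)+\mu T\le\tfrac14 .
\]
Since $t_*$ may be arbitrarily small, a failure on this interval gives a failure for any prescribed horizon. Put $s_*=s(y^*)$ and $n_*=\nu(y^*)/s_*$, whose zeroth entry is $1$.

Let $\cB_\infty$ be $\cB$ with $c=c_*$ and $\pi=e_0$. Let $M_\infty$ be a continuous Gaussian martingale with bracket $\int_0^t\cB_\infty(\hat y)\,du$, and define
\[
\hat G(t)=M_\infty(t)+\int_0^t\hat GQ\,du,\qquad \xi=\hat G_0(t_*).
\]
The calculation \eqref{var}, with $Q$ in place of $A$, shows that $\operatorname{Var}\xi>0$.

For $v\in\mathbb R$, take a nonzero solution of the Airy equation $\phi''(u)+u\phi(u)=0$ that vanishes at $v$. Let $\Theta(v)$ be its \emph{next zero}. This zero exists because the equation oscillates at $+\infty$, and $\Theta$ is increasing by Sturm's separation theorem. A nonzero solution has at most one zero in $(-\infty,0]$, so $\Theta(v)>v^+$. Set
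\[
\Theta_h(v)=h\,\Theta(v/h)\quad(h>0),\qquad \Theta_0(v)=v^+ .
\]

\begin{theorem}[Airy Limit]\label{airy}
Assume \eqref{G}, and take $\hat y$ and $T$ as above. Let $c=c_*+O(1/N)$ and $Y^N(0)=\hat y(0)+O(1/N)$. Suppose that $N^{3/4}/\kappa_N\to\ell\in[0,\infty)$, and put $h=(2c_*^2s_*^2\ell^2/b)^{1/3}$. Then $D^N$ converges in distribution in $L^1[0,T]$, and at any finite set of times other than $t_*$, to
\[
D(t)=\hat G(t)+\mathbf 1\{t>t_*\}\big(\Theta_h(\xi)-\xi-\Theta_h(0)\big)\,n_*e^{(t-t_*)Q}.
\]
No sequence of Gaussian processes $\tilde G^N$ satisfies $d_1(D^N,\tilde G^N)\to0$.
\end{theorem}

The exponent has a simple explanation. Near $t_*$ we have $\dot y_0\approx b(t-t_*)+c_*s_*/(\kappa y_0)$, and this equation is nonlinear at heights of order $\kappa^{-2/3}$. The noise has size $N^{-1/2}$. The two scales meet at $\kappa=N^{3/4}$.

\begin{proof}
Lemma \ref{passage} in the Appendix gives the response to a deterministic perturbation of size $N^{-1/2}$. The $O(1/N)$ errors in $c$ and $Y^N(0)$ can be absorbed into that perturbation. Applied to $y^N$, with limiting perturbation zero, the lemma gives
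\begin{equation}\label{detlimit}
\sqrt N\big(y^N(t)-\hat y(t)\big)\to\mathbf 1\{t>t_*\}\,\Theta_h(0)\,n_*e^{(t-t_*)Q}
\end{equation}
boundedly for $t\ne t_*$. Together with Lemma \ref{energy}, this shows that $Y(t)\to\hat y(t)$ in probability. For $t\ne t_*$ we have $\hat y_0(t)>0$, so $\pi(Y(t))\to e_0$ in probability. Bounded convergence of the brackets now gives $\sqrt NM\Rightarrow M_\infty$.

The path $Y$ is determined by $Y(0)$ and the jumps of $M$. We may therefore assume that $\sqrt NM\to M_\infty$ uniformly almost surely, and apply Lemma \ref{passage} to each path of $Y$. After subtracting \eqref{detlimit}, we obtain $D^N(t)\to D(t)$ boundedly for $t\neq t_*$, almost surely. This proves both convergence statements.

As $u\downarrow0$, the average $u^{-1}\int_{t_*}^{t_*+u}D_0\,dt$ tends to $\Theta_h(\xi)-\Theta_h(0)$. This variable is bounded below and unbounded above, so it is not Gaussian. Gaussian laws, including point masses, are closed under weak limits. Hence the average is non-Gaussian for some $u>0$. If $d_1(D^N,\tilde G^N)\to0$, the corresponding averages of $\tilde G^N_0$ would be Gaussian variables converging to it in law, which is impossible.
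\end{proof}

\section{Insights to Staffing Swappers}\label{Staffing}

We now show why an operator should want weights beyond the first threshold. Fix $x,\epsilon\in(0,1)$, and let $z_\epsilon$ be the $1-\epsilon$ quantile of the standard normal law. To meet the target $\PP(\bar Y_0>x)\le\epsilon$, Algorithm 6.1 of \cite{PTW} solves for $c$ in
\begin{equation}\label{staff}
\bar y_0+z_\epsilon\sqrt{\bar\Sigma_{00}/N}=x .
\end{equation}
We compare the result with
\[
N_{\min}=\frac{(1-x)N+z_\epsilon\sqrt{(1-x)N}}{\lambda m}.
\]
Part (i) below uses the classical comparison with an infinite server queue. Related capacity results for other electric vehicle systems appear in \cite{Sl,VCM}.

\begin{theorem}[Staffing]\label{staffing}
\begin{enumerate}
\item[(i)] Let swaps arrive as a Poisson process of rate $\lambda N^*$, with scooters selected by any non-anticipating rule. If $\liminf_{t\to\infty}\PP(Y_0(t)>x)\le\epsilon$, then $N^*\ge N_{\min}-o(\sqrt N)$.
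\item[(ii)] Let $\kappa_N\to\infty$, and let $I$ contain $(1-x)/m$ in its interior. For large $N$, equation \eqref{staff} has a root $c\in I$. For any such roots, $N^*=\lceil cN/\lambda\rceil$ satisfies $\PP(\bar Y_0>x)\to\epsilon$ and
\[
N^*=N_{\min}+E_N+o(\sqrt N),\qquad E_N\asymp N/\kappa_N .
\]
In particular, $N^*=N_{\min}+o(\sqrt N)$ if and only if $\kappa_N/\sqrt N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Give each battery an independent copy of the usage chain. Start the copy at installation, and let it keep running if the battery is removed. The number of usable scooters is at most the number of copies not yet absorbed. The initial copies are eventually all absorbed. The number of other unabsorbed copies at time $t$ is Poisson with mean at most $\lambda N^*m$. Hence
\[
\PP\big(\mathrm{Poisson}(\lambda N^*m)\ge(1-x)N\big)\ge1-\epsilon .
\]
The claim follows from monotonicity in the mean and the normal approximation to the Poisson law.

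(ii) By Lemma \ref{contract}, $\bar y$ and $\bar\Sigma$ are bounded and continuous in $c\in I$. By \eqref{ybar}, the left side of \eqref{staff} tends to $(1-cm)^+$ uniformly on $I$. Thus roots exist, and they tend to $(1-x)/m$.

Along any sequence $c\to(1-x)/m$, we have $\bar y_0\to x$ and $S(\bar y)\asymp\kappa$. Therefore $w\asymp1/\kappa$, $J(\bar y)\to0$ and $\pi(\bar y)\to e_0$. Any limit point $(y,\Sigma)$ of $(\bar y,\bar\Sigma)$ satisfies
\[
yQ+c(e_{K-1}-e_0)=0,\qquad Q^\top\Sigma+\Sigma Q+\cB=0,
\]
with the limiting values of $c$ and $\cB$. The block of $Q$ with indices at least $1$ has negative eigenvalues, so the second equation determines the same block of $\Sigma$. Substitution, using the first equation, shows that this block is $\operatorname{diag}(y_1,\dots,y_{K-1})$. The rows of $\Sigma$ sum to zero, so $\bar\Sigma_{00}\to1-x$. Now \eqref{balance} and \eqref{staff} give the expansion, with $E_N=Nw/(\lambda m)$.

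Rounding changes $c$ by $O(1/N)$. If $\bar y'$ is the new equilibrium, then \eqref{exact} gives $|(\bar y'-\bar y)(Q+\beta J(\bar y))|\le C/N$. By Lemma \ref{contract}, this matrix has a uniformly bounded inverse on vectors with zero sum. Hence $\bar y'-\bar y=O(1/N)$. The last statement of Theorem \ref{main}(c) now yields $\PP(\bar Y_0>x)\to\epsilon$.
\end{proof}

In the simulated example of \cite{PTW}, we have $m=37/12$ and $x=0.1$, so $(1-x)/m\approx0.29>r_4=0.2$. Proposition \ref{negative}(i) therefore applies at the efficient staffing level. In this example, every sequence $\kappa_N\to\infty$ that makes staffing optimal to within $o(\sqrt N)$ also breaks the uniform central limit theorem for some initial state. The steady state calculation behind the staffing equation remains valid.

\section{Conclusion}\label{Conclusion}

We have determined how heavily swappers can favor dead batteries before the Gaussian approximation of \cite{PTW} breaks down. Clearing a backlog sets the limit $N^{1/2}$, and critical staffing sets the steady state limit $N$. Under \eqref{G}, a backlog that just touches zero sets the limit $N^{3/4}$ for time averages.

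Our examples also bound any extension of the central limit theorem to general weights. However, we have proved the positive parts of Theorem \ref{main} only when one weight grows. It would be interesting to know whether $N^{3/4}$ and $N$ remain the thresholds when several weights diverge at different speeds.

\section{Appendix}\label{Appendix}

\subsection*{Proof of Central Limit Results}

Along a solution $y(t)\in\Delta$ of $\dot y=f(y)$, we write $S$, $s$, $J$ and $A$ for their values at $y(t)$. Put
\[
n=\frac{\nu(y)+y_0(e_0-e_{K-1})}{s+y_0},\qquad \theta=\frac{c\kappa(s+y_0)}{S^2}.
\]
Since $1\le s+y_0\le g_1$ and $f$ is bounded, we have $n_0=1$, $|n|=2$ and $|\dot n|\le C$. By \eqref{J},
\[
e_0J=-\frac{c\kappa}{S^2}\,\nu(y)=-\theta n+\frac{c\kappa y_0}{S^2}(e_0-e_{K-1}).
\]
Here $\kappa y_0\le S$, and the other rows of $J$ are $O(1/S)$. Hence
\begin{equation}\label{split}
vJ=-\theta v_0\,n+O(|v|/S),\qquad \frac{c\kappa}{S^2}\le\theta\le\frac{C\kappa}{S^2}.
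\end{equation}
Write $v^\flat=v-v_0n$, so that $|v|\asymp|v_0|+|v^\flat|$. The derivative of $v^\flat$ is $(\dot v)^\flat-v_0\dot n$. Since $n^\flat=0$, multiples of $n$ in $\dot v$ do not affect it.

\begin{lemma}[Linear Response]\label{linear}
$\|\cL\chi\|_T\le C\|\chi\|_T$.
\end{lemma}

\begin{proof}
The path $v=\cL\chi-\chi$ starts at zero and solves $\dot v=(v+\chi)A$. By \eqref{split},
\[
\dot v_0=-\theta(v_0+\chi_0)+O(|v|+|\chi|),\qquad \tfrac d{dt}v^\flat=O(|v|+|\chi|).
\]
Use variation of constants in the first equation, and note that $\int_0^t\theta(u)e^{-\int_u^t\theta}du\le1$. This gives $|v(t)|\le C\|\chi\|_T+C\int_0^t|v|\,du$. Apply Gronwall's lemma.
\end{proof}

From now on, with $Z=Y-y$, we set
\[
\beta=S(y)/S(Y),\qquad a=\beta\theta Z_0^2 .
\]

\begin{lemma}[Energy Bound]\label{energy}
For any deterministic solution $y$, any initial law of $Y$, and $t\le T$,
\[
\E|Z(t)|^2+\E\int_0^ta\,du\le C\big(\E|Z(0)|^2+t/N\big).
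\]
\end{lemma}

\begin{proof}
By \eqref{exact}, \eqref{split} and $\beta\le S$, the drift of $Z$ is $-\beta\theta Z_0n+O(|Z|)$. Its jumps have size at most $2/N$ and total rate at most $CN$. Let $V=Z_0^2+\sum_k(Z^\flat_k)^2$, so that $V\asymp|Z|^2$. Dynkin's formula gives
\[
\tfrac d{dt}\E V\le-2\E a+C\,\E V+C/N,
\]
and Gronwall's lemma finishes the proof.
\end{proof}

\begin{lemma}[Remainder]\label{remainder}
Let $W$ be as in \eqref{ZLW}, and put $\rho=\sqrt{\kappa/S}\,(a+|Z|^2)$. Then $W(0)=0$ and, for almost every $t$,
\begin{equation}\label{W}
\tfrac d{dt}|W_0|\le-\theta|W_0|+\frac\kappa S\,a+C(|W|+\rho),\qquad \tfrac d{dt}|W^\flat|\le C(|W|+\rho).
\end{equation}
Moreover,
\begin{equation}\label{B}
|\cB(Y)-\cB(y)|\le C\big(\sqrt{\kappa a/S}+|Z|\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{exact} and \eqref{split},
\[
\dot W=WA+(\beta-1)ZJ=-\theta\big(W_0+(\beta-1)Z_0\big)n+O\big(|W|+|\beta-1||Z|/S\big).
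\]
We have $|\beta-1|=\beta|S(Z)|/S\le\beta(\kappa|Z_0|+g_1|Z|)/S$. Consequently,
\[
|\beta-1|\theta|Z_0|\le\frac\kappa S\,a+C\beta\theta|Z_0||Z|,\qquad
\frac{|\beta-1||Z|}S\le C\beta\theta|Z_0||Z|+C|Z|^2 .
\]
Since $\beta\theta\le C\kappa/S$, we also have $\beta\theta|Z_0|\le C\sqrt{\kappa a/S}$. Thus $\beta\theta|Z_0||Z|\le C\rho$. Also $|Z|^2\le\rho$, because $S\le\kappa$. This proves \eqref{W}. Finally, \eqref{B} follows from
\[
c|\pi(Y)-\pi(y)|=\beta|ZJ|\le2\beta\theta|Z_0|+C|Z|.\qedhere
\]
\end{proof}

The source term $\kappa a/S$ in \eqref{W} is largest when $S$ is small. The next lemma shows that, after an initial interval, $S$ climbs to order $\kappa^{1/3}$ slowly enough for the damping $\theta$ to remove the excess error.

\begin{lemma}[Slow Exit]\label{exit}
There are constants $\delta_0\in(0,1)$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\sigma=\delta_0\kappa^{1/3}$. For every solution $y$ there is $t_0\in[0,T]$ such that
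\begin{itemize}
\item $S^2\ge c\kappa t/4$ for $t\le t_0$;
\item $\dot S\le\theta S/2$ at every $t\in(t_0,T]$ with $S\le\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
H=\dot y_0-\frac c{4S}=(yQ)_0-c+\frac{c(s-1/4)}S,\qquad\text{so that}\qquad \dot S=\kappa H+\frac{c\kappa}{4S}+\dot s .
\]
Suppose that $S\le\sigma$. For large $\kappa$ we then have $|\dot s|\le C\le c\kappa/(8S)$ and $s\ge1-y_0\ge1/2$. If $H<0$, it follows that $\dot S\le c\kappa/(2S)\le\theta S/2$. If $H\ge0$, then
\[
\dot S\ge\frac{c\kappa}{8S}>0,\qquad \dot H\le C-\frac{c\dot S}{4S^2}\le C-\frac{c^2}{32\delta_0^3}<0,
\]
provided that $\delta_0$ is small.

Consider the closed set of times at which $S\le\sigma$ and $H\ge0$. By the last display, it contains a left neighborhood of each of its positive points. It is therefore empty, in which case we take $t_0=0$, or an interval $[0,t_0]$. On this interval, $\frac d{dt}S^2\ge c\kappa/4$.
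\end{proof}

\begin{lemma}[Transient Bounds]\label{transient}
The bounds \eqref{tr} hold when $Z(0)=0$.
\end{lemma}

\begin{proof}
Lemma \ref{energy} gives $\E\int_0^ta\,du\le Ct/N$ and $\E\int_0^T\rho\,du\le C\sqrt\kappa/N$. The first bound follows from \eqref{W}, $S\ge1$ and Gronwall's lemma. The third follows from \eqref{B} and the Cauchy--Schwarz inequality. For the second we may assume that $\kappa$ is large, since otherwise it follows from the first.

On $[0,t_0]$, Lemma \ref{exit} gives $\kappa/S\le C\sqrt{\kappa/t}$. Summing over the intervals $[2^{-j-1}T,2^{-j}T]$ shows that $\E\int_0^Tt^{-1/2}a\,dt\le C/N$. Thus \eqref{W} and Gronwall's lemma yield
\begin{equation}\label{initial}
\E\|W\|_{t_0}\le C\sqrt\kappa/N .
\end{equation}

On $(t_0,T]$, put
\[
\psi=\min(1,S/\sigma),\qquad \Psi=\psi|W_0|+|W^\flat| .
\]
By Lemma \ref{exit}, $\dot\psi\le\theta\psi/2$ almost everywhere. Also $\psi\kappa/S\le\kappa/\sigma$. Hence \eqref{W} gives
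\[
\dot\Psi\le-\tfrac12\psi\theta|W_0|+\frac\kappa\sigma\,a+C_1\big(|W_0|+|W^\flat|+\rho\big).
\]
Where $S<\sigma$, we have $\psi\theta\ge c\kappa/\sigma^2\ge c\kappa^{1/3}\ge2(C_1+1)$ for large $\kappa$. Where $S\ge\sigma$, we have $|W_0|\le\Psi$. In both cases,
\[
\dot\Psi+|W_0|\le C\Psi+C\big(\kappa^{2/3}a+\rho\big).
\]
By Gronwall's lemma,
\[
\sup_{[t_0,T]}\Psi+\int_{t_0}^T|W_0|\,dt\le C|W(t_0)|+C\int_0^T\big(\kappa^{2/3}a+\rho\big)\,dt .
\]
The right side has expectation at most $C\kappa^{2/3}/N$. Together with $|W^\flat|\le\Psi$ and \eqref{initial}, this proves the second bound.
\end{proof}

\begin{lemma}[Contraction]\label{contract}
The drift $f$ has a unique zero $\bar y\in\Delta$. There is $\varrho<1$, independent of $\kappa$ and of $c\in I$, with the following property. If $\beta(t)\in[0,S(\bar y)]$ is continuous, $\dot v=v(Q+\beta(t)J(\bar y))$ and $\sum_kv_k(0)=0$, then $|v(t)|$ is nonincreasing and $|v(2)|\le\varrho|v(0)|$.
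\end{lemma}

\begin{proof}
For small $u>0$, the map $y\mapsto y+uf(y)$ preserves $\Delta$. Brouwer's theorem therefore gives a zero $\bar y$.

Consider the chain with generator $Q+\beta(t)J(\bar y)$. Its transition matrices are stochastic, so $|v(t)|$ is nonincreasing. Its exit rate from any $k\ge1$ is at most $\mu+cg_1$. By following usage transitions, it visits $0$ during any unit time interval with probability at least $\delta$, from any state. Let $\alpha(t)$ be its exit rate from $0$, and let $k^*\ge1$ maximize $g_k\bar y_k$.

If $\int_1^2\alpha\le1$, the chain is at $0$ at time $2$ with probability at least $\delta/e$. Otherwise, consider the event that it visits $0$ by time $1$, next jumps before time $2$, lands at $k^*$, and stays there until time $2$. This event has probability at least $\delta(1-e^{-1})K^{-1}e^{-2(\mu+cg_1)}$.

In either case, one column of the transition matrix over $[0,2]$ is uniformly bounded below. Doeblin's bound gives the contraction. By \eqref{exact}, it applies to the difference between any mean field solution and $\bar y$. Hence the zero is unique.
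\end{proof}

\begin{lemma}[Stationary Bounds]\label{stationary}
The bounds \eqref{st} hold when $Y$ is stationary and $y\equiv\bar y$.
\end{lemma}

\begin{proof}
Let $\tilde y$ be the mean field solution started at $Y(0)$. Lemma \ref{energy}, applied conditionally on $Y(0)$, gives $\E|Y(2)-\tilde y(2)|^2\le C/N$. Lemma \ref{contract} gives $|\tilde y(2)-\bar y|\le\varrho|Z(0)|$. By stationarity and Minkowski's inequality,
\[
(1-\varrho)\big(\E|Z(0)|^2\big)^{1/2}\le C/\sqrt N,
\]
with $C$ independent of $T$.

Now apply Lemma \ref{energy} with $y\equiv\bar y$. By stationarity, $\E a(t)\le C/N$ for all $t$. Since $\sqrt{\kappa/S}\le\Gamma$, we get $\E\rho\le C\Gamma/N$, and \eqref{B} gives the bound on $\mathcal E$. The quantities $\theta$ and $S$ are now constant, with $\kappa/S\le C\sqrt{\kappa\theta}$ and $\kappa/S\le1/\bar y_0$. Therefore
\[
\frac\kappa S\int_0^te^{-\theta(t-u)}du\le\frac\kappa S\min(T,1/\theta)\le C\Gamma .
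\]
Variation of constants in \eqref{W} yields $\E|W(t)|\le C\Gamma/N+C\int_0^t\E|W|\,du$. Apply Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
In this proof, constants do not depend on any of the weights. Let $P(u,t)$ be the transition matrix of $A(y(\cdot))$, so that $L(t)=\int_0^tdM(u)P(u,t)$. Fix $i$ and $u$, and put $p(t)=e_iP(u,t)$. We have $\langle\pi(y),y\rangle\ge1/(KS)$ and $g_ky_k\le S$. By \eqref{J},
\[
\frac d{dt}\langle p,y\rangle\ge\langle pJ,y\rangle-C\ge\frac{c\,S(p)}{KS^2}-C .
\]
Since $0\le\langle p,y\rangle\le1$ and $S(p)\le\kappa$, it follows that $\int_u^T(S(p)/S)^2dt\le C\kappa$. Put $\Lambda=\sum_kg_k|L_k|/S$. The It\^o isometry and Fubini's theorem give
\[
\E\int_0^T\Lambda^2dt\le\frac CN\sum_i\int_0^T\!\!\int_u^T\Big(\frac{S(e_iP(u,t))}{S(y(t))}\Big)^2dt\,du\le\frac{C\kappa}N .
\]

Let $\tilde J=S(Y)J(Y)/S$, which is a generator. Put $X=c(\pi(y)-\pi(Y))$ and $\gamma=S(L)/S$. From \eqref{J} we get $Z\tilde J=X$ and $L\tilde J=LJ-\gamma X$. Hence $W\tilde J=(1+\gamma)X-LJ$, and
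\[
\dot W-WQ=X-LJ=W\tilde J-\gamma X=\frac{W\tilde J-\gamma LJ}{1+\gamma}.
\]
Use the last expression when $|\gamma|<1/2$, and the preceding one otherwise. Generators do not increase the $\ell^1$ norm, and $|X|\le2c$, $|LJ|\le2c\Lambda$ and $|\gamma|\le\Lambda$. In both cases $\frac d{dt}|W|\le4c\Lambda^2$. Thus $\E\|W\|_T\le C\kappa/N=o(N^{-1/2})$.

As $\E|L(t)|\le C/\sqrt N$, we obtain $\E|Z(t)|\le C/\sqrt N$. Since $|X|\le2c\kappa|Z|$, we also obtain $\mathcal E\to0$. Given any $t_N\le T$, apply the martingale central limit theorem to $\sqrt N\int_0^{t\wedge t_N}dM(u)P(u,t_N)$, along subsequences as in the proof of Theorem \ref{main}. This gives $d(\sqrt NL(t_N),G^N(t_N))\to0$, which completes the proof.
\end{proof}

\subsection*{Proof of the Airy Limit}

We use the notation and assumptions of Theorem \ref{airy}. Put $\omega=N^{-1/2}$, and let $f_*$ be the drift with $c=c_*$ and weight $\kappa_N$.

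\begin{lemma}[Passage Through the Touching Point]\label{passage}
Let $z^N:[0,T]\to\Delta$ be right continuous with left limits and satisfy
\[
z^N(t)=\hat y(0)+\int_0^tf_*(z^N)\,du+\omega\chi^N(t),
\]
where $\chi^N$ converges uniformly to a continuous $\chi$. Let $\hat v$ solve $\hat v=\chi+\int_0^\cdot\hat vQ\,du$, and put $v_-=\hat v_0(t_*)$. Then $(z^N-\hat y)/\omega$ is uniformly bounded and, for $t\ne t_*$, converges to
\[
\hat v(t)+\mathbf 1\{t>t_*\}\big(\Theta_h(v_-)-v_-\big)\,n_*e^{(t-t_*)Q}.
\]
\end{lemma}

\begin{proof}
Here constants may depend on $\sup_N\|\chi^N\|_T$ and $\ell$. Define $\hat v^N$ from $\chi^N$ in the same way as $\hat v$, so that $\hat v^N\to\hat v$ uniformly. Put $U_N(t)=\int_0^tc_*/(\omega S(z^N))\,du$. By \eqref{drift} and variation of constants,
\begin{equation}\label{duhamel}
\frac{z^N(t)-\hat y(t)}\omega=\hat v^N(t)+\int_0^t\nu(z^N(u))\,e^{(t-u)Q}\,dU_N(u).
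\end{equation}

\emph{Step 1: the measure $dU_N$ concentrates at $t_*$.} The zeroth entry of $f_*$ is at most $\mu$. Our choice of $T$ therefore gives $z^N_0\le1/2$ for large $N$. The zeroth entry of the integrand in \eqref{duhamel} is
\[
\sum_{k\ge1}g_kz^N_k(u)\big(1-(e^{(t-u)Q})_{k0}\big)\ge\tfrac12e^{-\mu T}=:\delta_1 .
\]
In the variable $\tau=(t-t_*)/\sqrt\omega$, it follows that $z^N_0/\omega\ge b\tau^2/4+\delta_1U_N-C_2$. We have $S(z^N)\ge\kappa z^N_0$, and $1/(\kappa\omega^{3/2})=N^{3/4}/\kappa$ is bounded. Thus
\[
dU_N\le\frac{C\,d\tau}{b\tau^2/4+\delta_1U_N-C_2}
\]
whenever the denominator is positive. Once $\delta_1U_N\ge C_2+1$, the remaining increase of $U_N$ is at most $C\int_{\mathbb R}(1+b\tau^2/4)^{-1}d\tau$. Hence
\begin{equation}\label{tails}
U_N(T)\le C,\qquad \int_{|\tau|\ge R}dU_N\le C/R\quad\text{when }bR^2\ge8C_2 .
\end{equation}
In particular, $z^N-\hat y=O(\omega)$. Pass to any subsequence along which $v_-+s_*U_N(T)$ has a limit $v_+$. By \eqref{duhamel} and \eqref{tails}, the asserted convergence holds with $v_+$ in place of $\Theta_h(v_-)$. It remains to identify $v_+$.

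\emph{Step 2: the local equation.} Put $V_N(\tau)=v_-+s_*U_N(t_*+\sqrt\omega\,\tau)$. The zeroth entry of the integrand in \eqref{duhamel} tends to $s_*$ as $u,t\to t_*$ and $N\to\infty$. By \eqref{tails},
\[
z^N_0/\omega=\tfrac b2\tau^2+V_N(\tau)+o(1)
\]
uniformly for bounded $\tau$. Since $\kappa\omega\to\infty$, the same holds for $S(z^N)/(\kappa\omega)$. The right derivative of $V_N$ therefore satisfies
\begin{equation}\label{local}
\frac{\eta_N}{V_N'(\tau)}=\frac b2\tau^2+V_N(\tau)+o(1),\qquad \eta_N=\frac{c_*s_*}{\kappa\omega^{3/2}}\to\eta:=c_*s_*\ell .
\end{equation}

\emph{Step 3: the case $\eta=0$.} The left side of \eqref{local} is positive, so $\liminf V_N(0)\ge0$. Also $V_N\ge v_-$, and hence $v_+\ge\max(v_-,0)$. Conversely, fix $\zeta>0$ and a large $R$. For large $N$, we have $V_N'\le2\eta_N/\zeta$ at all points of $[-R,R]$ where $V_N\ge\zeta$. With \eqref{tails}, this gives $v_+\le\max(v_-,\zeta)+C/R$. Thus $v_+=\Theta_0(v_-)$.

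\emph{Step 4: the case $\eta>0$.} For each $N$, the function $V_N$ is increasing and bi-Lipschitz. By \eqref{local}, its inverse $\tau_N$ satisfies
\[
\eta_N\tau_N'(v)=\tfrac b2\tau_N(v)^2+v+o(1)\qquad\text{almost everywhere on }[V_N(-R),V_N(R)].
\]
By a diagonal argument, we may assume that $V_N(j)$ converges to some $v_j$ for every integer $j$. For a fixed positive integer $R$, the functions $\tau_N$ are bounded by $R$ and uniformly Lipschitz on the displayed interval. By the Arzel\`a--Ascoli theorem and uniqueness, the solution of the Riccati equation
\[
\eta\,\tau'(v)=\tfrac b2\tau(v)^2+v,\qquad \tau(v_0)=0,
\]
exists on $[v_{-R},v_R]$ and has $\tau(v_{\pm R})=\pm R$. By \eqref{tails}, $v_{\pm R}\to v_\pm$ as $R\to\infty$.

This solution is $\tau=-(2\eta/b)\,\phi'/\phi$, where
\[
\phi''(v)+\frac b{2\eta^2}\,v\,\phi(v)=0,\qquad \phi(v_0)=1,\quad\phi'(v_0)=0 .
\]
Since $\tau$ is finite on $(v_-,v_+)$ and unbounded at both ends, $v_-$ and $v_+$ are consecutive zeros of $\phi$. Finally, $b/(2\eta^2)=h^{-3}$, so $u\mapsto\phi(hu)$ solves the Airy equation. Therefore $v_+=h\,\Theta(v_-/h)$.
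\end{proof}

\end{document}
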